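\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\vep}{\varepsilon}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbf}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ent}{ent}

\numberwithin{equation}{section}

\begin{document}

\title[Wigner matrices with algebraically dependent entries]{The Tracy--Widom law for Wigner matrices with entries from a mixing binary group shift}
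\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we prove edge universality for symmetric matrices whose entries form a stationary field of signs obeying linear rules. The law of the field is the Haar measure of a non-trivial closed shift invariant subgroup of $\{\pm1\}^{\bbz^2}$, and the only assumption is that this measure is mixing. We show that the limiting spectral distribution is the semicircle law, and that the largest eigenvalues fluctuate like those of the Gaussian orthogonal ensemble. Apart from the i.i.d.\ field, all these fields have zero entropy. They include Ledrappier's three-dot field, and the space-time diagram of every binary linear cellular automaton which reads at least two cells and is started from fair coin tosses. The main tool is a bound, uniform in the number of terms, on the number of vanishing sums of monomials $f^ig^j$ without short vanishing subsums in a global function field of characteristic two.
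\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For a symmetric matrix of independent fair signs, the empirical spectral distribution (ESD) converges to the semicircle law \citep{wigner}, and the largest eigenvalues have the Tracy--Widom fluctuations of the Gaussian orthogonal ensemble (GOE) \citep{soshnikov}. It is natural to ask how much independence these results need. \citet{chs}, following the work of \citet{az} on finite range dependence, took the entries from a stationary random field. They found the limit of the ESD for Gaussian fields with symmetric summable covariances and for certain linear processes, and showed that it is a semicircle law when the entries within a row are uncorrelated. Their work was extended to long memory by \citet{chs2}, and to non-linear functions of i.i.d.\ fields by \citet{bmp}; see also \citet{bdm}.

Local statistics of correlated matrices are now well understood when the dependence decays with distance. See \citet{aek}, \citet{che} and \citet{eks} for the bulk, and \citet{ac} and \citet{aeks} for the edge. These papers treat Gaussian entries, finite range dependence, or entries whose higher order correlations decay at a polynomial rate. Much less is known when the entries are generated by a deterministic rule. Global laws have been proved for the skew-shift \citep{aly} and for dual BCH codes \citep{sxt}. \citet{al} proved bulk universality for the doubling map by reducing to a logarithmic range of dependence. They ask for an extension to broader classes of dynamical systems, and name subshifts of finite type with quantitative mixing as candidates.

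This article settles the behaviour of the edge for a basic class of two dimensional subshifts of finite type, namely the mixing binary group shifts. For these fields higher order correlations need not decay at all.

\subsection*{Motivation}
In each example below, $(Z_{i,j})$ is a field of signs, and
\begin{equation}\label{defA}
A_n:=((Z_{i\wedge j,\,i\vee j}))_{1\le i,j\le n}\,,
\end{equation}
which is the arrangement used by \citet{chs}.

\medskip
\noindent{\bf Example 1.} Let $(Z_{1,j}:j\in\bbz)$ be independent fair signs, and set
\[
Z_{i+1,j}:=Z_{i,j-1}Z_{i,j}\,.
\]
This is Pascal's rule modulo two. Up to a reflection, it gives the field of \citet{ledrappier}. The matrix $A_n$ is determined by its first row.

\medskip
\noindent{\bf Example 2.} With the same first row, fix a finite set $S\subset\bbz$ with $\#S\ge2$, and set $Z_{i+1,j}:=\prod_{k\in S}Z_{i,j+k}$. These are the binary linear cellular automata, such as Rules 90 and 150.

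\medskip
\noindent{\bf Example 3.} In Example 2, multiply the right hand side by a noise $\epsilon_{i,j}\in\{\pm1\}$. The noise field is independent of the first row, and otherwise arbitrary.

\medskip
\noindent{\bf Example 4.} Let $Z_{i,j}:=a_{j-i}$, or let $Z_{i,j}:=a_ib_j$, where the $a_i$ and $b_j$ are independent fair signs.

\medskip
We shall see that the Tracy--Widom law holds in the first three examples, whereas even the semicircle law fails in the fourth. Example 1 already displays the difficulties. Its entries are pairwise independent, but
\[
Z_{i+2^m,j}\,Z_{i,j-2^m}\,Z_{i,j}=1\quad\mbox{for all }m\ge0\,.
\]
Thus third cumulants equal to one occur at distances comparable to $n$, and the decay hypotheses mentioned above fail. The method of high moments fails as well. With probability $2^{-m}$ the top left $m\times m$ block of $A_n$ consists of ones. Taking $m=\lceil4\sqrt n\rceil$ shows that $E\Tr(A_n/2\sqrt n)^k\ge2^{k-m}$ for even $k$. So the moments of order $n^{2/3}$, which \citet{soshnikov} uses, diverge.

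\subsection*{Outline of our contribution}
Theorem \ref{main}, stated in Section \ref{sec:main}, gives the semicircle law and the GOE edge statistics for every non-trivial mixing binary group shift. No rate of mixing is assumed. To our knowledge, the edge statistics were not previously known for any such group other than the full shift.

The correlations of these fields are governed by equations $\sum_tf^{i_t}g^{j_t}=0$ in a function field. For a fixed number of terms, such equations have been studied in depth by \citet{masser}, \citet{abb} and \citet{dm}. The edge of the spectrum involves more than $n^{1/3}$ terms, with exponents of size $n$. Theorem \ref{unit} bounds the number of solutions uniformly in the number of terms. Section \ref{sec:alg} contains the algebraic preparation. In Section \ref{sec:comb} we prove Theorem \ref{unit} and apply it to closed walks. Theorem \ref{main} is proved in Section \ref{sec:proof}, and Section \ref{sec:ex} returns to the examples.

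\section{The main result}\label{sec:main}

A \emph{binary group shift} is a closed subgroup $X$ of $\{\pm1\}^{\bbz^2}$, under coordinatewise multiplication, which is invariant under all shifts. It is \emph{mixing} if the shift action of $\bbz^2$ is mixing for the Haar measure of $X$. Let $(Z_{i,j}:i,j\ge1)$ be random signs. We make a single assumption.

\medskip
\noindent{\bf Assumption 1:} There is a mixing binary group shift $X\ne\{1\}$ such that $(y_{i,j}Z_{i,j}:i,j\ge1)$ has the same law as $(Z_{i,j}:i,j\ge1)$ for every $y\in X$.

\medskip
This holds if $Z$ is sampled from the Haar measure of $X$. It continues to hold if that sample is multiplied by any independent field of signs. Let $\lambda_1\ge\ldots\ge\lambda_n$ be the eigenvalues of the matrix $A_n$ in \eqref{defA}. Denote by $W_n$ a GOE matrix, with variance one off the diagonal and two on it.

\begin{theorem}\label{main}
Under Assumption 1, the following hold as $n\to\infty$.
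\begin{enumerate}
\item[(a)] The ESD of $A_n/\sqrt n$ converges weakly in probability to the semicircle law on $[-2,2]$.
\item[(b)] For every fixed $r\ge1$, the vector
$\bigl(n^{1/6}(\lambda_a-2\sqrt n):1\le a\le r\bigr)$
converges in distribution, and the limit is the same as for $W_n$. In particular, $n^{1/6}(\lambda_1-2\sqrt n)$ converges to the GOE Tracy--Widom law.
\end{enumerate}
\end{theorem}

Since $-Z$ also satisfies Assumption 1, the analogous statement holds at the lower edge. The assumption is used only through the next lemma, which belongs to the standard duality theory of algebraic actions \citep{schmidt}. A \emph{function field} will always mean a function field in one variable over a finite field of characteristic two.

\begin{lemma}\label{dual}
Under Assumption 1, there are a function field $K$ and multiplicatively independent $f,g\in K^\times$ such that, for every finite set $G$ of indices,
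\begin{equation}\label{orth}
E\prod_{(i,j)\in G}Z_{i,j}=0\quad\mbox{unless}\quad\sum_{(i,j)\in G}f^ig^j=0\,.
\end{equation}
\end{lemma}

\begin{proof}
Identify the character $y\mapsto\prod_Gy_{i,j}$ with the element $\sum_Gu_1^iu_2^j$ of $R:=\bbf_2[u_1^{\pm1},u_2^{\pm1}]$. The characters which are trivial on $X$ form a proper ideal $\mathfrak a$. By Assumption 1, the expectation in \eqref{orth} is zero when the character is not in $\mathfrak a$. If $\mathfrak a=0$, then any admissible choice, such as $K=\bbf_2(u)$, $f=u$, $g=1+u$, will do.

Otherwise, since $R$ is Noetherian, some non-zero $\chi\in R/\mathfrak a$ has a prime annihilator $\mathfrak p\supset\mathfrak a$. Let $f,g$ be the images of $u_1,u_2$ in $R/\mathfrak p$. If $f^ag^b=1$, then the non-trivial character $\chi$ of $X$ is invariant under the shift by $(a,b)$, so mixing forces $a=b=0$. Hence $R/\mathfrak p$ is infinite, and as $\mathfrak p\ne0$, it has dimension one. Take $K$ to be its field of fractions.
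\end{proof}

From now on, fix a function field $K$ and multiplicatively independent $f,g\in K^\times$. All constants may depend on them. Put
\[
x(i,j):=f^ig^j,\quad\Gamma:=\{x(i,j):i,j\in\bbz\},\quad\Gamma_n:=\{x(i,j):i,j\in[n]\},
\]
where $[n]:=\{1,\ldots,n\}$. A tuple $(x_1,\ldots,x_s)\in\Gamma^s$ is an \emph{$L$-relation} if its sum is zero, but no non-empty subsum with at most $L$ terms is zero. A \emph{$v$-parameter family} is a set of the form
\[
\left\{\bigl(x(i_t(\xi),j_t(\xi)):t\in[s]\bigr):\xi\in\bbz^v\right\},
\]
where the $i_t$ and $j_t$ are affine functions with integer coefficients.

\begin{theorem}\label{unit}
For every $\vep>0$ there are $L$ and $n_0$, depending only on $\vep,K,f,g$, with the following property. For all $n\ge n_0$ and all $s,v\ge1$, a $v$-parameter family contains at most $s^vn^{\vep s}$ $L$-relations which lie in $\Gamma_n^s$.
\end{theorem}

Here is the plan of the proofs. For Theorem \ref{unit}, we reveal the binary digits of two valuations of the terms, one level at a time. The rank of the terms over the field of $2^m$-th powers increases with $m$ and is at most $s$, so at most levels it changes little. At such a level, two possible choices of the next digits can differ only on a set of terms whose span is almost disjoint from that of the other terms. If there are many choices, then many short subsums are determined by a few terms, and a positive proportion of the tuple can be recovered cheaply. This can happen only a bounded number of times. The argument does not apply to terms whose valuations are close to many others, and these account for the factor $s^v$.

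Theorem \ref{unit} implies that fewer than $n^{(1/2-\eta)s}$ closed walks with $s$ distinct edges have a non-zero expectation, provided $s\le n^\theta$ with $\theta<1/2$. On the other hand, a comparison with the GOE shows that each such walk has weight at most about $n^{-s/2}$ in a product of high traces. The edge is determined by polynomials of degree slightly above $n^{1/3}$, so these two estimates suffice.

\section{Some algebra}\label{sec:alg}

Let $K_m:=\{y^{2^m}:y\in K\}$. These fields decrease with $m$, and $[K:K_m]=2^m$. An element of $K^\times$ without zeros and poles is a root of unity. Hence the divisors of $f$ and $g$ are linearly independent, and there are normalized valuations $\nu_1,\nu_2$ of $K$ with $\nu_1(f)\nu_2(g)-\nu_1(g)\nu_2(f)\ne0$. Let $2^{m_0}$ be the largest power of two dividing this determinant. For $m\ge m_0$,
\begin{equation}\label{digits}
\nu_1(f^ag^b)\equiv\nu_2(f^ag^b)\equiv0\pmod{2^m}\ \Longrightarrow\ a\equiv b\equiv0\pmod{2^{m-m_0}}\,.
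\end{equation}
Set $h:=m_0+\lceil\log_2(2n+1)\rceil$. For $|a|,|b|\le n$, the two valuations of $f^ag^b$ modulo $2^h$ determine $(a,b)$.

For $a\in\bbz$, let $\|a\|_m$ be the least $k\ge0$ such that $a$ is congruent modulo $2^m$ to a sum of $k$ numbers $\pm2^l$ with $0\le l<m$. This function is even and subadditive, and
\[
\|a\|_m\le\|a\|_{m+1}\le\|a\|_m+1\,.
\]
At most $(2m+1)^k$ residues modulo $2^m$ satisfy $\|a\|_m\le k$.

The first three lemmas concern a bounded number of terms. They are in the spirit of \citet{dm}, and the finiteness argument in the first is the one familiar from the theorem of \citet{christol}. We give proofs in the form that we need. Below, $\nu$ stands for $\nu_1$ or $\nu_2$. A vanishing sum is \emph{minimal} if no proper non-empty subsum vanishes.

\begin{lemma}\label{cartier}
For every $L$ there is $C$ with the following property. If $m\ge0$, $r\le L$, the elements $x_1,\ldots,x_r\in\Gamma$ are linearly independent over $K_m$, and $z=\sum_tc_tx_t\ne0$ with $c_t\in K_m$, then
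\[
0\le\nu(z)-\min_t\nu(c_tx_t)\le C2^m\,.
\]
\end{lemma}

\begin{proof}
The lower bound is trivial. Choose $\pi$ with $\nu(\pi)=1$. Every $y\in K$ has a unique expression $y=\Lambda_0(y)^2+\pi\Lambda_1(y)^2$, and
\[
\Lambda_1(y)^2=dy/d\pi,\qquad\Lambda_0(y)^2=y+\pi\,dy/d\pi\,.
\]
Let $T$ be the finite set of places at which $f$, $g$, $\pi$ or $d\pi$ has a zero or a pole. Let $\cY_N$ be the finite set of elements of $K$ which are regular outside $T$ and have poles of order at most $N$ in $T$. Passing from $y$ to $dy$ creates no new pole, and raises the order of a pole by at most one. So there is $N_0$ such that $\Lambda_k(f^ag^by)^2\in\cY_{N+N_0}$ whenever $y\in\cY_N$ and $a,b,k\in\{0,1\}$. Consequently $\cY:=\cY_{N_0}$, which contains $1$, is stable under these maps $y\mapsto\Lambda_k(f^ag^by)$. By induction on $m$, for $y\in\cY$ and $0\le a,b<2^m$ we can write
\[
f^ag^by=\sum_{0\le k<2^m}\pi^ky_k^{2^m},\qquad y_k\in\cY\,.
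\]

After moving $2^m$-th powers into the $c_t$, we may assume that the exponents of each $x_t$ lie in $[0,2^m)$. Write $x_t=\sum_k\pi^ky_{t,k}^{2^m}$ with $y_{t,k}\in\cY$, and $c_t=b_t^{2^m}$. Then
\[
z=\sum_k\pi^kw_k^{2^m},\qquad w_k:=\sum_tb_ty_{t,k}\,.
\]
The non-zero summands have distinct valuations, so $\nu(z)<2^m(1+\min_k\nu(w_k))$. By independence, the matrix $(y_{t,k})$ has an invertible $r\times r$ submatrix. There are only finitely many such submatrices with entries in $\cY$. Hence $\min_t\nu(b_t)\ge\min_k\nu(w_k)-C'$ for a constant $C'$. Since $|\nu(x_t)|=O(2^m)$, the upper bound follows.
\end{proof}

\begin{lemma}\label{val}
For every $L$ there is an integer $C_L$ such that the following hold for all $m\ge0$, $r\le L$ and $x_1,\ldots,x_r\in\Gamma$.
\begin{enumerate}
\item[(a)] If $z\ne0$ is in the $K_m$-span of the $x_t$, then $\|\nu(z)-\nu(x_t)\|_m\le C_L$ for some $t$.
\item[(b)] If $\sum_tx_t$ is a minimal vanishing sum, then $\|\nu(x_t)-\nu(x_{t'})\|_m\le C_L$ for all $t,t'$.
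\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that if $\|\nu(x_t)-a\|_m\le k$ for all $t$, then every non-zero $z$ in the $K_m$-span satisfies $\|\nu(z)-a\|_m\le\psi(k)$, where $\psi(k)>k$ depends only on $k$ and $L$.

We use induction on the rank $\rho$ of the $x_t$ over $K_m$, for all $m$ simultaneously. Let $m_1\le m$ be the first level at which the rank is $\rho$. Choose $\rho$ terms which are independent over $K_{m_1}$. They form a basis of the $K_m$-span. By Lemma \ref{cartier} at level $m_1$, there is a $t$ such that
\[
\nu(z)\equiv\nu(x_t)+b\pmod{2^m},\qquad0\le b\le C2^{m_1}\,.
\]
It suffices to bound $\|b\|_m$. If $m_1=0$, then $\|b\|_m\le C$. Otherwise $z$ lies in the $K_{m_1-1}$-span, whose dimension is less than $\rho$. The induction hypothesis bounds $\|\nu(z)-a\|_{m_1-1}$, and so $\|b\|_{m_1-1}\le k'$, with $k'$ depending only on $k,\rho,L$. Thus $b$ is a sum of at most $k'$ signed powers of two below $2^{m_1-1}$ and of a number $2^{m_1-1}b'$ with $|b'|\le2C+k'$. Hence $\|b\|_m\le2k'+2C$, and the claim follows.

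Now put $k_0:=0$ and $k_{l+1}:=2\psi(k_l)$. For some $l\le L^2$, none of the distances $\|\nu(x_t)-\nu(x_{t'})\|_m$ lies in $(k_l,k_{l+1}]$. Being at distance at most $k_l$ is then an equivalence relation on the terms. Split a $K_m$-linear combination of the $x_t$ into its subsums over the classes. By the claim, the non-zero subsums have distinct valuations, each within $\psi(k_l)$ of the valuation of a term in its class. The valuation of the total is the least of these, which gives (a). If the total is zero, then every subsum is zero. In (b) there is therefore only one class.
\end{proof}

\begin{lemma}\label{short}
Fix $L$. There is a set $\cR\subset\bbz^2$ with $\#\cR\le(2h+1)^{2C_{2L}}$ such that the following hold.
\begin{enumerate}
\item[(a)] In a minimal vanishing sum of at most $2L$ elements of $\Gamma_n$, the exponents of any two terms differ by an element of $\cR$.
\item[(b)] For $r\le L$ and $y\in K$, at most $(L\#\cR)^L$ tuples in $\Gamma_n^r$ have sum $y$ and no vanishing non-empty subsum.
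\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{val}(b) with $m=h$ and the choice of $h$. For (b), fix one such tuple. Together with any other, it forms a vanishing sum, which we split into minimal ones. Each of these has terms from both tuples. By (a), each term of the second tuple has at most $L\#\cR$ possible values.
\end{proof}

The remaining two lemmas allow any number of terms. Let $F$ be a subfield of $K$, and let $x=(x_t:t\in[s])$ be a tuple in $K$. For $I\subset[s]$, let $\spn I$ be the $F$-span of $\{x_t:t\in I\}$, and for $c\in F^s$ put $c_I:=\sum_{t\in I}c_tx_t$. Define
\[
\cV:=\{c\in F^s:c_{[s]}=0\},\qquad
\kappa(I):=\dim\spn I+\dim\spn{I^c}-\dim\spn{[s]}\,.
\]
The map $c\mapsto c_I$ sends $\cV$ onto $\spn I\cap\spn{I^c}$, so it has rank $\kappa(I)$ on $\cV$. Both $\dim\spn I$ and $\dim\spn{I^c}$ are submodular functions of $I$, and hence so is $\kappa$. It is the connectivity function of the matroid of $x$; see \citet{oxley}.

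\begin{lemma}\label{rigid}
Let $F'\subset F$ be a subfield with $[F:F']=q<\infty$. Let $x_t'=z_tx_t$, where the $z_t\in F^\times$ lie in at most $N$ cosets of $F'^\times$. Suppose that for each of $x$ and $x'$, the rank over $F'$ exceeds the rank over $F$ by at most $\delta$. If membership of $t$ in $I$ depends only on the coset of $z_t$, then $\kappa(I)\le4N^2q\delta$.
\end{lemma}

\begin{proof}
The \emph{defect} of an $F'$-linear operator $Q$ on $F^s$ is the $F'$-codimension of $\{c\in\cV:Qc\in\cV\}$ in $\cV$. The defect of a sum or of a product is at most the sum of the defects.

Let $\phi\in\mathrm{End}_{F'}(F)$ act on every coordinate. It preserves the $F$-span of $\cV\cap F'^s$, which has $F$-codimension at most $\delta$ in $\cV$. So $\phi$ has defect at most $q\delta$. Let $z$ denote multiplication by $(z_t)$. The space of relations of $x'$ is $z^{-1}\cV$, so the same argument shows that $z\phi z^{-1}$ has defect at most $q\delta$.

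Partition $[s]$ into classes according to the cosets. Take $a,b\in[s]$ in different classes. The centre of $\mathrm{End}_{F'}(F)$ is $F'$, and therefore some $\phi$ satisfies $\Delta:=z_a\phi z_a^{-1}-z_b\phi z_b^{-1}\ne0$. As $\mathrm{End}_{F'}(F)$ is the algebra of $q\times q$ matrices over $F'$, it contains elements $\phi_k,\phi_k'$ with $\sum_{k=1}^q\phi_k\Delta\phi_k'=1$. The operator
\[
\sum_{k=1}^q\phi_k\left(z\phi z^{-1}-z_b\phi z_b^{-1}\right)\phi_k'
\]
acts coordinatewise, is the identity on the class of $a$, and is zero on the class of $b$. Its defect is at most $4q^2\delta$. The product of these operators over the other classes is the projection on the class of $a$. Summing over classes, we see that the projection on $I$ has defect at most $4N^2q^2\delta$. This defect equals $q\kappa(I)$.
\end{proof}

A family of sets \emph{shatters} $\Sigma$ if every subset of $\Sigma$ is the intersection of $\Sigma$ with a member of the family.

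\begin{lemma}\label{petal}
Let $\Sigma\subset Y\subset[s]$, and let $d\ge0$ be an integer with $\#\Sigma\ge2d+2$. Suppose that $\{I\subset Y:\kappa(I)\le d\}$ shatters $\Sigma$. Then there are at least $\#\Sigma-2d$ disjoint non-empty sets $P_a\subset Y$, and an $F$-subspace $\cU\subset K$ of dimension at most $d$, such that the linear map
\[
\cV\ni c\longmapsto(c_{P_a}+\cU)_a\in\prod_aK/\cU
\]
has rank at most $d$.
\end{lemma}

\begin{proof}
For disjoint $S_0,S_1\subset\Sigma$, let
\[
\kappa(S_0,S_1):=\min\{\kappa(I):S_0\subset I\subset Y\setminus S_1\}\le d\wedge\#S_0\,.
\]
Choose $S_0,S_1$ with $\#S_0=\#S_1=\kappa(S_0,S_1)=k$ and $k$ as large as possible. The empty sets qualify, and $k\le d$. Let $\cL$ be the family of sets attaining the minimum. By submodularity, $\cL$ is closed under unions and intersections. Equality holds in the submodular inequality for $\kappa$ on $\cL$, and hence in that for each of its two submodular summands. So for $I,I'\in\cL$,
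\begin{equation}\label{modular}
\dim\spn{I\cup I'}+\dim\spn{I\cap I'}=\dim\spn I+\dim\spn{I'}\,.
\end{equation}

Let $\Sigma':=\Sigma\setminus(S_0\cup S_1)$. For distinct $a,b\in\Sigma'$, the maximality of $k$ gives $\kappa(S_0\cup\{a\},S_1\cup\{b\})=k$. Thus some member of $\cL$ contains $a$ but not $b$. Intersecting over $b$, we get $I_a\in\cL$ with $I_a\cap\Sigma'=\{a\}$. Put
\[
I_*:=\bigcup_{a\ne b}(I_a\cap I_b),\qquad I^*:=\bigcup_aI_a,\qquad P_a:=I_a\setminus I_*\,.
\]
The $P_a$ are disjoint, and $a\in P_a$. The union of $I_*$ with any collection of them belongs to $\cL$. Repeated use of \eqref{modular} shows that the images of the spaces $\spn{P_a}$ in $K/\spn{I_*}$ form a direct sum.

Let $\cU:=\spn{I_*}\cap\spn{I_*^c}$, which has dimension $k$. The condition $c_{I^*}=0$ defines a subspace of $\cV$ of codimension $k$. On it, $\sum_ac_{P_a}\in\spn{I_*}$. So each $c_{P_a}$ belongs to $\spn{I_*}$, and hence to $\cU$.
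\end{proof}

\section{Some combinatorics}\label{sec:comb}

In this section, $n^{o(s)}$ denotes a factor which is at most $(\log n)^{Cs}$, where $C$ may depend on $\vep,K,f,g$, but not on $n$, $s$ or $v$.

\begin{proof}[Proof of Theorem \ref{unit}]
Let $q:=2^{m_0+1}$, and let $\ent$ be the binary entropy function in base two. Choose $\alpha\in(0,1/2)$, then an integer $L\ge4/\alpha$, and then $\beta>0$, so that
\begin{equation}\label{param}
2\ent(\alpha)+\frac2L+\frac{16q^5\beta L}\alpha<\vep,\qquad4q^5\beta(L+2)\le\frac\alpha4\,.
\end{equation}
Put $d:=\lfloor4q^5\beta s\rfloor$ and $C_*:=2C_L+m_0$. We may assume that $s>L$, since otherwise there are no $L$-relations.

\medskip
\noindent{\bf Step 1: crowded coordinates.} The \emph{coordinates} of a tuple are the $2s$ integers $a_p:=\nu_l(x_t)$, where $p=(t,l)\in[s]\times\{1,2\}$. Say that $p$ is \emph{crowded at level $m$} if
\begin{equation}\label{crowd}
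\#\{p':\|a_p-a_{p'}\|_m\le C_*\}\ge L\,.
\end{equation}
Let $\tau_p$ be the largest $m\le h$ for which this holds. It then holds at all lower levels, and $\tau_p\ge m_0$.

We first record all the $\tau_p$, and the ranks $r_0\le\ldots\le r_h\le s$ of the tuple over $K_0,\ldots,K_h$. There are at most $(h+2)^{3s}$ possibilities. Next we record all the residues $a_p\bmod2^{\tau_p}$, and count the possibilities as follows.

Go through the $p$ in order of decreasing $\tau_p$. Declare $p$ to be a \emph{centre} unless $\|a_p-a_{p'}\|_{\tau_p}\le2C_*$ for an earlier centre $p'$. The sets in \eqref{crowd}, taken with $m=\tau_p$, are disjoint for distinct centres $p$. So there are at most $2s/L$ centres. A list of their residues modulo $2^h$, padded to length $\lfloor2s/L\rfloor$, can be chosen in at most $2^{2hs/L}$ ways. Given this list, each $a_p\bmod2^{\tau_p}$ has at most $s(2h+1)^{2C_*}$ possible values.

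Only $v$ of these residues have to be specified. Indeed, $a_p$ is an affine function of the parameter $\xi$, with linear part $\ell_p\in\bbz^v$, say. The elements $2^{-\tau_p}\ell_p$ generate a finite $2$-subgroup $Q$ of $(\mathbb Q/\bbz)^v$, and $Q/2Q$ has dimension at most $v$ over $\bbf_2$. Hence at most $v$ of these elements span $Q/2Q$, and therefore generate $Q$. They can be selected from the knowledge of the $\tau_p$, and the corresponding residues determine all the others. Altogether, the recorded data take at most
\begin{equation}\label{stage1}
s^vn^{2s/L}n^{o(s)}
\end{equation}
values.

\medskip
\noindent{\bf Step 2: revealing the digits.} Fix these data. Call a level $m\in[m_0,h)$ \emph{regular} if $r_{m+1}-r_{m-m_0}\le\beta s$. At most $(m_0+1)/\beta$ levels are irregular.

We now split the set of $L$-relations having these data repeatedly, until only singletons remain. A set at level $m$ consists of tuples whose coordinates agree modulo $2^m$. We start at level $m_0$, and a set at level $h$ is a singleton. On entering level $m<h$, we split according to the residues modulo $2^{m+1}$ of the coordinates with $\tau_p=m$. After that, every coordinate which is crowded at level $m$ is constant modulo $2^{m+1}$.

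Let $\cS$ be the current set, and fix $x\in\cS$. For $l=1,2$, let $\cA_l$ be the family of the sets
\[
\{t:\nu_l(x_t')\not\equiv\nu_l(x_t)\bmod2^{m+1}\},\qquad x'\in\cS\,.
\]
There are three cases.

{\bf(Case 1)} The level $m$ is irregular. Split according to all coordinates modulo $2^{m+1}$, into at most $4^s$ parts, and go to level $m+1$.

{\bf(Case 2)} The level is regular, and neither family shatters a set of size greater than $\alpha s$. Do the same. By the lemma of \citet{sauer} and \citet{shelah}, each family has at most $\sum_{k\le\alpha s}\binom sk\le2^{\ent(\alpha)s}$ members. So there are at most $2^{2\ent(\alpha)s}$ parts.

{\bf(Case 3)} The level is regular, and some $\cA_l$ shatters a set $\Sigma$ with $\#\Sigma>\alpha s$. We show in Step 3 that $\cS$ can be split into at most $n^{2dL}n^{o(s)}$ parts, so that at least $\alpha s/2$ terms which were not constant on $\cS$ are constant on each part. We make this split, remain at level $m$, and examine the cases again.

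Case 3 occurs at most $2/\alpha$ times along any branch of the resulting tree. The number of leaves of a tree is at most the largest product of branching numbers along a branch. Here this product is at most
\[
2^{2s}\cdot4^{s(m_0+1)/\beta}\cdot2^{2\ent(\alpha)hs}\cdot\bigl(n^{2dL}n^{o(s)}\bigr)^{2/\alpha}
\le n^{(2\ent(\alpha)+16q^5\beta L/\alpha)s}\,n^{o(s)}\,.
\]
Together with \eqref{stage1} and \eqref{param}, this proves the theorem, subject to Step 3.

\medskip
\noindent{\bf Step 3: the split in Case 3.} Take $F:=K_{m-m_0}$ and $F':=K_{m+1}$, and define $\cV$ and $\kappa$ from $x$. For $x'\in\cS$, \eqref{digits} shows that the ratios $x_t'/x_t$ are $2^{m-m_0}$-th powers of elements of $\Gamma$. So they lie in $F$, and in at most $q^2$ cosets of $F'^\times$. By Lemma \ref{rigid} and regularity, $\kappa(I)\le d$ for all $I\in\cA_l$.

Let $Y$ be the union of the members of $\cA_l$. If $t\in Y$, then the $t$-th term is not constant on $\cS$, and $(t,l)$ is not crowded at level $m$. Since $\alpha s>4$ and $2d\le\alpha s/4$, Lemma \ref{petal} applies. It gives sets $P_a\subset Y$ and a space $\cU$. Call $P_a$ \emph{good} if $\#P_a\le L$ and $\spn{P_a}\cap\cU=0$.

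At most $s/L$ of the sets have more than $L$ elements. Suppose that $\#P_a\le L$ and that $\spn{P_a}$ contains a non-zero $z\in\cU$. By Lemma \ref{val}(a), there is $t\in P_a$ with $\|\nu_l(z)-\nu_l(x_t)\|_{m-m_0}\le C_L$. Elements whose valuations are distinct modulo $2^{m-m_0}$ are linearly independent over $F$. So the valuations of the non-zero elements of $\cU$ fall into at most $d$ such classes. If $L$ of the sets $P_a$ led to the same class, then the corresponding coordinates would be within $C_*$ of one another at level $m$. They would be crowded, which is impossible. The number of good sets is therefore at least
\[
\alpha s-2d-s/L-dL\ge\alpha s/2\,.
\]

For a good set $P$, the coset $c_P+\cU$ determines $c_P$. Hence the map $c\mapsto(c_P:P\mbox{ good})$ has rank at most $d$ on $\cV$. Its value is thus determined by its components at a fixed collection of at most $d$ good sets. If $x'\in\cS$, then $c:=(x_t'/x_t)$ belongs to $\cV$, and $c_P=\sum_{t\in P}x_t'$.

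Split $\cS$ according to the terms indexed by this fixed collection. There are at most $n^{2dL}$ parts, and on each of them the sum over every good set is constant. A good set has no vanishing subsum, because $x'$ is an $L$-relation. By Lemma \ref{short}(b), a further split into at most $(L\#\cR)^{Ls}=n^{o(s)}$ parts makes all terms in all good sets constant, as required.
\end{proof}

We now turn to closed walks. Let $\sigma$ be a permutation of $[s]$. A map $\varphi:[s]\to[n]$ describes one closed walk for each cycle of $\sigma$, with edges
\begin{equation}\label{edges}
e_p:=\bigl(\varphi(p)\wedge\varphi(\sigma p),\ \varphi(p)\vee\varphi(\sigma p)\bigr),\qquad p\in[s]\,.
\end{equation}
Let $N_n(\sigma)$ be the number of $\varphi$ for which the $e_p$ are distinct and $\sum_px(e_p)=0$.

\begin{prop}\label{walks}
Let $0<\theta<1/2$ and $\eta:=(1/2-\theta)/8$. For all large $n$, all $1\le s\le n^\theta$ and all permutations $\sigma$ of $[s]$,
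\[
N_n(\sigma)\le n^{(1/2-\eta)s}\,.
\]
\end{prop}

\begin{proof}
We may assume that $\sigma$ has no cycle of length two, since such a cycle repeats an edge. Put $\vep:=\eta/3$, and take $L$ from Theorem \ref{unit}. The theorem remains true when $L$ is increased, so we may assume that $L\ge1/\vep$.

Call the elements of $[s]$ \emph{slots}. The $p$-th edge has source $p$ and target $\sigma p$. It is \emph{proper} if $\sigma p\ne p$. Given $\varphi$, we call one of its two ends \emph{lower} and the other \emph{upper}, according to the values of $\varphi$. Ties are broken arbitrarily.

\medskip
\noindent{\bf Step 1: blocks and clusters.} Fix a $\varphi$ counted by $N_n(\sigma)$. Remove minimal vanishing subsums with at most $L$ terms from $\sum_px(e_p)$, one after another, for as long as possible. The removed sets of edges are the \emph{blocks}. Each has at least three edges. The \emph{remainder} is either empty or an $L$-relation.

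\emph{Link} two slots if they are both lower ends, or both upper ends, of edges of one block. The connected components of the resulting graph on the slots are the \emph{clusters}. A cluster is \emph{light} if it has at most $L$ slots and contains no end of an edge of the remainder. Its slots are also called light. Add a link between any two slots of a light cluster. By Lemma \ref{short}(a), the difference of $\varphi$ across any link lies in a fixed set of size $(\log n)^{O(1)}$. Let $D$ be the number of light clusters.

The lower ends of a block lie in a single cluster, and so do its upper ends. The block is \emph{internal} if these two clusters coincide, and \emph{external} otherwise.

Cut one edge in each cycle of $\sigma$, choosing an edge whose source is not light whenever there is one. Order the slots cycle by cycle, following each cycle from the target of its cut edge. Every uncut edge now goes from a slot to the next one. An uncut edge with a light source is called \emph{cheap} if its block is internal, or if its block contains an earlier uncut edge. Let $J$ be the number of cheap edges.

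\medskip
\noindent{\bf Step 2: two inequalities.} We claim that
\begin{equation}\label{DJ}
D\le J\qquad\mbox{and}\qquad D\le3s/8\,.
\end{equation}
Since $\sigma$ is a permutation, half of the edges with exactly one light end have a light source, and none of those is cut. A proper edge with two light ends is cut only if its whole cycle is light, and that cycle has length at least three. So at most a third of these edges are cut. Each external block has at most one uncut edge which has a light source and is not cheap. It follows that $J\ge\sum w$, where the sum is over the blocks which meet a light cluster, and a block with $b$ edges has weight
\[
w:=\begin{cases}
b/2-1&\mbox{if it is external and meets one light cluster},\\
2b/3-1&\mbox{if it is external and meets two light clusters},\\
\frac23\#\{\mbox{its proper edges}\}&\mbox{if it is internal}.
\end{cases}
\]

A light cluster is a \emph{leaf} if it meets only one block. Let each block pay $1$ to each leaf that it meets, and $1/2$ to each other light cluster that it meets. The total payment is at least $D$. For \eqref{DJ}, it suffices to check that a block pays at most $w\wedge(3b/8)$.

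For an external block which meets no leaf, this follows from $b\ge3$. If an external block meets a leaf, then $b$ is twice the number of slots of the leaf, so $b\ge4$. This settles the case of one leaf. If it meets two leaves and $b=4$, then its four distinct edges form a rectangle $\{i,i'\}\times\{j,j'\}$. Their sum is $(f^i+f^{i'})(g^j+g^{j'})\ne0$, a contradiction. Hence $b\ge6$ in this case, which is again enough.

An internal block has a proper edge, because the diagonal terms $x(i,i)=(fg)^i$ are linearly independent over $\bbf_2$. So $w\ge2/3$, which covers a payment of $1/2$. If its cluster is a leaf, then the block contains the whole cycle of that proper edge, and $w\ge2$. In both cases the payment is at most $1\le3b/8$. This proves \eqref{DJ}.

\medskip
\noindent{\bf Step 3: encoding $\varphi$.} Suppose that the edge from $p$ to $\sigma p$ is cheap. If its block is internal, then $\sigma p$ is linked to $p$. Otherwise, an earlier uncut edge of the block has one end in the cluster of $p$, and its other end is linked to $\sigma p$. Neither end comes later than $p$. In both cases we select this link, and call it cheap. Once the slots up to $p$ in the cluster of $p$ are known, there are at most $2L+1$ candidates for it.

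In each light cluster, also select the link to the first slot from each later slot which is not the target of a cheap edge. Each slot has at most one selected link to an earlier slot, so the selected links form a forest. Extend it to a spanning forest of the graph of links. If there are $c$ clusters, then this forest has $s-c-J$ links which are not cheap.

Record which edges are cut, which are cheap, which are in the remainder, and which end of each edge is lower. This can be done in at most $16^s$ ways. Next record the links of the forest which are not cheap. By rooting the trees and assigning each link to its end farther from the root, we see that there are at most $2^ss^{s-c-J}$ choices.

Then record the cheap links in order. When the link at $\sigma p$ is reached, the forest is known on the slots up to $p$. In a light cluster, every slot except the first is joined to an earlier one. So the slots up to $p$ in the cluster of $p$ are known too. The cheap links therefore cost a factor of at most $(2L+1)^s$. Finally, record the differences of $\varphi$ across the links of the forest, at a cost of $n^{o(s)}$.

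It remains to give one value of $\varphi$ in each cluster. The light clusters contribute at most $n^D$ choices. At most $s/L\le\vep s$ other clusters avoid the remainder, and they contribute at most $n^{\vep s}$ choices. Let $v\le c-D$ be the number of clusters which meet the remainder. If $v>0$, then the remainder is an $L$-relation in a known $v$-parameter family, and it determines the values in these clusters. By Theorem \ref{unit}, they contribute at most $s^vn^{\vep s}$ choices.

There are at most $(s+1)^3=n^{o(s)}$ values of $(c,D,J)$. For each of them, the number of $\varphi$ is at most $n^Ds^{s-D-J}n^{2\vep s}n^{o(s)}$. By \eqref{DJ},
\[
n^Ds^{s-D-J}\le n^Ds^{s-2D}=n^{s/2}\left(s/\sqrt n\right)^{s-2D}\le n^{s/2-(1/2-\theta)s/4}=n^{(1/2-2\eta)s}\,.
\]
Since $2\vep<\eta$, the proposition follows.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

Let $B_n$ be a symmetric matrix with independent fair signs on and above the diagonal. We use three known facts. The first two are due to \citet{soshnikov}.
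\begin{enumerate}
\item[(F1)] If $k=k(n)$ lies between two positive multiples of $n^{2/3}$, then the variables $\Tr(W_n/2\sqrt n)^k$ are bounded in $L^p$ for every finite $p$.
\item[(F2)] For both $W_n$ and $B_n$, any fixed number of the largest points $n^{1/6}(\lambda_a-2\sqrt n)$ converge jointly to the largest points of the GOE Airy process $\Xi$.
\item[(F3)] The number of points of $\Xi$ in any half-line $[a,\infty)$ has finite exponential moments.
\end{enumerate}
For (F3), recall from \citet{fr} that the alternate points of the union of two independent copies of $\Xi$ form the determinantal Airy process. The number of points of the latter in a half-line is a sum of independent Bernoulli variables, and has a finite mean.

For a symmetric matrix $M$ and $G\subset\{(i,j):1\le i\le j\le n\}$, write $M^G:=\prod_{(i,j)\in G}M_{i,j}$. On symmetric sign matrices, every function $\Phi$ has a unique expansion
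\[
\Phi(M)=\sum_G\widehat\Phi(G)M^G\,.
\]
Its \emph{degree} is the largest $\#G$ with $\widehat\Phi(G)\ne0$. Write $\Psi\preceq\Phi$ if $0\le\widehat\Psi(G)\le\widehat\Phi(G)$ for all $G$. This relation is preserved by taking products.

The next lemma transfers expectations from $B_n$ to $A_n$. Expansions in orthogonally invariant polynomials are used in a related way, for low degree testing, by \citet{kmw}.

\begin{lemma}\label{compare}
Let $\theta$ and $\eta$ be as in Proposition \ref{walks}. The following holds for all large $n$. Let $\Phi$ be a positive multiple of a product of traces of powers of $M$, and let $\Psi\preceq\Phi$ have degree at most $n^\theta$. Then $0\le E\Psi(B_n)\le\|\Phi(W_n)\|_2$, and
\[
|E\Psi(A_n)-E\Psi(B_n)|\le12n^{-\eta}\|\Phi(W_n)\|_2\,.
\]
\end{lemma}

\begin{proof}
As a polynomial in the entries, $\Phi$ has non-negative coefficients. The odd moments of the entries of $W_n$ are zero, and their even moments are at least one. Hence
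\begin{equation}\label{dom}
0\le\widehat\Psi(G)\le\widehat\Phi(G)\le\gamma(G):=E\left[\Phi(W_n)W_n^G\right].
\end{equation}
The case $G=\emptyset$ gives the first claim.

The polynomial $M\mapsto E\Phi(W_n+M)$ on real symmetric matrices is invariant under orthogonal conjugation. Its homogeneous part of degree $s$ is therefore a linear combination of products of traces. We write it as
\[
\sum_\sigma c_\sigma\sum_{\varphi:[s]\to[n]}\ \prod_{p=1}^sM_{\varphi(p),\varphi(\sigma p)}\,,
\]
where $\sigma$ runs over one permutation of $[s]$ of each cycle type. There are at most $2^s$ types. For $\#G=s$, let $N(\sigma,G)$ be the number of $\varphi$ whose edges \eqref{edges} enumerate $G$, and let $\ell(G)$ be the number of diagonal elements of $G$. Gaussian integration by parts, once in each variable of $G$, gives
\begin{equation}\label{ibp}
\gamma(G)=2^{\ell(G)}\sum_\sigma c_\sigma N(\sigma,G)\,.
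\end{equation}

Permutations with a cycle of length two do not contribute to \eqref{ibp}. Fix any other $\sigma$, and consider the sets $G$ obtained from $\sigma$ and the injective maps $\varphi$. Such a $G$ has $s$ vertices, and the sizes of its components are the cycle lengths of $\sigma$. So $N(\sigma',G)=0$ for the other types $\sigma'$. The variables $2^{-\ell(G)/2}W_n^G$ are orthonormal. Bessel's inequality over these sets $G$ gives
\[
\|\Phi(W_n)\|_2^2\ge c_\sigma^2\sum_GN(\sigma,G)^2\ge c_\sigma^2\,n(n-1)\cdots(n-s+1)\ge c_\sigma^2(n/2)^s
\]
for $s\le n^\theta$. By \eqref{orth}, \eqref{dom}, \eqref{ibp} and Proposition \ref{walks},
\begin{align*}
|E\Psi(A_n)-E\Psi(B_n)|&\le\sum_{1\le s\le n^\theta}2^s\sum_\sigma|c_\sigma|N_n(\sigma)\\
&\le\|\Phi(W_n)\|_2\sum_{s\ge1}\left(4\sqrt2\,n^{-\eta}\right)^s,
\end{align*}
which implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
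We use Lemma \ref{compare} with $\theta=9/20$. For (a), take $\Psi=\Phi=(n^{-1-k/2}\Tr M^k)^r$, with $k$ fixed and $r=1,2$. The norms $\|\Phi(W_n)\|_2$ are bounded. So each moment of the ESD of $A_n/\sqrt n$ has the same limiting mean and variance as for $B_n$. Part (a) follows from the moment form of Wigner's theorem.

For (b), we truncate high traces by means of non-backtracking walks, a tool introduced at the edge by \citet{fs}. Throughout, $M$ is $A_n$ or $B_n$, and
\[
H:=\frac M{2\sqrt{n-1}},\qquad T_k:=\Tr H^k\,.
\]
For $k=O(n^{2/3})$, this normalization differs from that in (F1) by a factor tending to one.

\medskip
\noindent{\bf Step 1: truncated traces.} Let $P_j(a,b)$ be the sum of $M_{i_0,i_1}\cdots M_{i_{j-1},i_j}$ over all sequences with $i_0=a$, $i_j=b$ and $i_{l+2}\ne i_l$ for all $l$. Since the entries are signs, $P_0$ is the identity, $P_1=M$, $P_2=M^2-nP_0$, and $P_{j+1}=P_jM-(n-1)P_{j-1}$ for $j\ge2$. Hence the Chebyshev polynomials of the second kind satisfy
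\[
(n-1)^{j/2}U_j(H)=P_j+P_{j-2}+P_{j-4}+\cdots\,.
\]
Thus $\Tr U_j(H)$ has non-negative coefficients and degree at most $j$. The recursion $2yU_j=U_{j+1}+U_{j-1}$ gives $y^k=\sum_jb_{k,j}U_j(y)$, where
\[
b_{k,j}=2^{-k}\,\frac{j+1}{k+1}\binom{k+1}{(k-j)/2},\qquad0\le j\le k,\ j\equiv k\bmod2\,.
\]
This is the probability that a simple random walk is at $j$ at time $k$ without having been negative. We have $b_{k,j}\le e^{-j^2/2k}$. By Stirling's formula, $b_{k,j}\ge ck^{-3/2}$ for the above $j$ with $j\le2\sqrt k$. Define
\[
\widetilde T_k:=\sum_{j\le n^{2/5}}b_{k,j}\Tr U_j(H)\preceq T_k\,.
\]
A product of a fixed number of these has degree at most $n^{9/20}$ for large $n$. By Lemma \ref{compare} and (F1), if $k_1,\ldots,k_r$ are of order $n^{2/3}$, then
\begin{equation}\label{match}
E\prod_{a=1}^r\widetilde T_{k_a}(A_n)-E\prod_{a=1}^r\widetilde T_{k_a}(B_n)\longrightarrow0\,,
\end{equation}
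and both expectations are bounded. In particular, each $\widetilde T_{k_a}$ is bounded in every $L^p$, $p<\infty$.

\medskip
\noindent{\bf Step 2: a first bound on the norm.} Let $\Omega_n$ be the event $\|H\|\le1+n^{-3/5}$. Take $j:=\lfloor n^{1/3}\rfloor$ and $k:=2\lfloor n^{2/3}\rfloor$. For $0\le l\le j$, we have $b_{k,2l}\Tr U_{2l}(H)\preceq T_k$, so Lemma \ref{compare} gives $|E\Tr U_{2l}(H)|\le Cn$. Since $U_j^2=\sum_{l=0}^jU_{2l}$,
\[
E\Tr U_j(H)^2\le Cn^{4/3}\,.
\]
If $|y|=\cosh t$ with $t\ge0$, then $|U_j(y)|\ge e^{jt}$. If moreover $|y|>1+n^{-3/5}$, then $t\ge n^{-3/10}$. By Markov's inequality,
\[
P(\Omega_n^c)\le Cn^{4/3}\exp\left(-2jn^{-3/10}\right)\longrightarrow0\,.
\]
On $\Omega_n$, we have $\|U_j(H)\|\le(j+1)\exp(2jn^{-3/10})$ for every $j$. If $k=O(n^{2/3})$ and $j>n^{2/5}$, then $j^2/2k\ge cjn^{-4/15}$. As $4/15<3/10$, it follows that for large $n$,
\begin{equation}\label{trunc}
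|T_k-\widetilde T_k|\le\exp\left(-c'n^{2/15}\right)\quad\mbox{on }\Omega_n\,.
\end{equation}

\medskip
\noindent{\bf Step 3: the point process at the edge.} On $\Omega_n$, let $\Xi_n$ be the point process of the numbers $\xi=n^{1/6}(\lambda-2\sqrt n)$, where $\lambda$ runs over the eigenvalues of $M$. Off $\Omega_n$, let $\Xi_n$ be empty. Fix $t>0$, and put $k:=2\lfloor tn^{2/3}\rfloor$. An eigenvalue $y$ of $H$ contributes $y^k(1+y)/2$ to $(T_k+T_{k+1})/2$. On $\Omega_n$ there are three possibilities.
\begin{itemize}
\item If $|y-1|\le n^{-3/5}$, this contribution is $(1+o(1))e^{t\xi}$.
\item If $|y+1|\le n^{-3/5}$, it is $o(1)y^k$, and $e^{t\xi}\le\exp(-cn^{2/3})$.
\item If $|y|<1-n^{-3/5}$, both it and $e^{t\xi}$ are at most $\exp(-cn^{1/15})$.
\end{itemize}
These estimates are uniform and non-random. Combining them with \eqref{trunc}, the $L^p$ bounds of Step 1 and $P(\Omega_n^c)\to0$, we get
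\[
\int e^{t\xi}\,\Xi_n(d\xi)-\frac{\widetilde T_k+\widetilde T_{k+1}}2\longrightarrow0\quad\mbox{in every }L^p,\ p<\infty\,.
\]
By \eqref{match}, for all $t_1,\ldots,t_r>0$, the quantities $E\prod_a\int e^{t_a\xi}\,\Xi_n(d\xi)$ are bounded, and their values for $A_n$ and $B_n$ differ by $o(1)$.

Consider, for each of the two models, the finite measures $e^{\xi_1+\cdots+\xi_r}E\,\Xi_n^{\otimes r}(d\xi)$ on $\bbr^r$. Their Laplace transforms are bounded in a neighbourhood of the origin, and are asymptotically equal there. So both sequences are tight, and their limits along any common subsequence coincide. Let $\psi\ge0$ be a bounded continuous function whose support is bounded below. Testing against $\prod_a\psi(\xi_a)e^{-\xi_a}$ shows that the moments of $\int\psi\,d\Xi_n$ are bounded, and asymptotically equal in the two models.

For $B_n$, these moments converge to those of $\int\psi\,d\Xi$, by (F2) and uniform integrability. By (F3), the law of $\int\psi\,d\Xi$ is determined by its moments. Hence, for $A_n$ as well, $\int\psi\,d\Xi_n$ converges in distribution to $\int\psi\,d\Xi$ for every such $\psi$. This means that $\Xi_n$ converges in distribution to $\Xi$ as a point process on $(-\infty,\infty]$, and so the largest points converge jointly. Since $P(\Omega_n)\to1$, part (b) follows.
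\end{proof}

\section{Special cases and examples}\label{sec:ex}

We now go back to the examples of Section \ref{sec:intro}.

\medskip
\noindent{\bf Examples 1 and 2.} Let $X$ be the group of all sign fields on $\bbz^2$ which obey the rule. Example 1 is the case $S=\{-1,0\}$. Put $f:=\sum_{k\in S}u^k$. The dual group of $X$ is the domain $\bbf_2[u^{\pm1},f^{-1}]$, and the coordinate $(i,j)$ corresponds to $f^iu^j$. For fixed $i$, these elements are linearly independent over $\bbf_2$. So under the Haar measure each row consists of independent fair signs, and the field of the example is a Haar sample restricted to $i\ge1$.

Since $f$ is not a monomial, $f^au^b\ne1$ for $(a,b)\ne(0,0)$. Therefore no non-zero shift fixes a non-trivial character. Two given non-trivial characters are then correlated for at most one relative shift, and so $X$ is mixing. Thus Theorem \ref{main} applies.

\medskip
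\noindent{\bf Example 3.} Multiplying $Z$ by an element of the same group $X$ changes the first row by fixed signs, and leaves the noise unchanged. Hence Assumption 1 holds, and so do both conclusions of Theorem \ref{main}. The noise need not be stationary, and it may be deterministic.

\medskip
\noindent{\bf Example 4.} Both fields are Haar samples from binary group shifts which are not mixing. The first gives a random Toeplitz matrix, whose limiting spectral distribution has unbounded support \citep{bdj}.

In the second, the entries are pairwise independent, so the covariances are exactly those of Example 1. Divide $[n]$ into $m$ nearly equal intervals. Each off-diagonal block of $A_n$ has rank one. The diagonal blocks of $A_n/\sqrt n$ have total squared Hilbert--Schmidt norm $O(n/m)$. Letting $n$ and then $m$ tend to infinity, the rank inequality and the Hoffman--Wielandt inequality show that the ESD converges to $\delta_0$. So mixing cannot be omitted from Assumption 1, nor replaced by pairwise independence.

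\begin{remark}
Theorem \ref{main} makes no claim about local statistics in the bulk. Those involve polynomials of degree about $n$, which is beyond the range of Proposition \ref{walks}. The proof of Theorem \ref{unit} uses the Frobenius map, and so it does not cover algebraic fields of characteristic zero, such as $\cos(2\pi2^i3^j\omega)$ with $\omega$ uniform on $[0,1]$. We leave both questions open.
\end{remark}

\end{document}
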